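# Optimal Sketches for One-Sided Sequential Change-Point Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which $M$ linear sketches of an $N$-dimensional Gaussian stream are best for detecting an unknown nonnegative mean shift. Write $N=(r-1)M+m$ with $1\le m\le M<N$. We show that the largest fraction of the Kullback-Leibler divergence that a fixed sketch can retain for every such shift is exactly $1/r=1/\lceil N/M\rceil$. Sums over disjoint blocks attain this value, and Tverberg's theorem gives the converse. For shifts of norm at least $\rho$ and average run length $\gamma\to\infty$, the minimax expected detection delay over all fixed sketches and all stopping rules is $2r\rho^{-2}(\log\gamma+\frac{m-1}{2}\log\log\gamma)+O(1)$. Reshuffling the blocks at each time removes both the ceiling and the second term. It gives delay $2(N/M)\rho^{-2}\log\gamma+O(1)$, which is optimal among i.i.d. sketches. We also determine when the known guarantee for expander sketches is an equality.

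## I. Introduction

A large sensor network may be able to send only a few linear combinations of its readings to the place where changes are detected. Cao, Thompson, Wang and Xie [1] analyzed a generalized likelihood ratio procedure that sees only such *sketches* $y_t=Ax_t$, with $A\in\mathbb R^{M\times N}$. Its delay is governed by the fraction $\Gamma$ of the Kullback-Leibler (K-L) divergence that survives sketching.

In applications such as environmental monitoring [2], the change can only raise the means. For these *one-sided* changes, Theorem 5 of [1] shows that an expander matrix with $d$ ones per column guarantees $\Gamma\ge(1-\epsilon)M/(dN)$ for all shifts simultaneously. No uniform guarantee is possible for two-sided changes, because $A$ has a null space. This raises a design question: which sketch is best for one-sided changes, and what delay does it allow?

We answer this question for all $1\le M<N$. The answer depends on the integers

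$$r=\lceil N/M\rceil\ge2,\qquad m=N-(r-1)M\in\{1,\dots,M\}.\tag{1}$$

Our contributions are in three parts. First, the best uniform guarantee on $\Gamma$ is exactly $1/r$. Thus giving up a single dimension already costs half of the information in the worst case, and $\lceil N/2\rceil$ sketches guarantee as much as $N-1$. Second, we find the minimax delay up to a bounded term. The integer $r$ sets its leading term, and the remainder $m$ enters the next one. The main step is to show that every sketch has a hard set of shifts that is effectively $(m-1)$-dimensional. Third, we solve the same problem for i.i.d. time-varying sketches. Their advantage over fixed sketches is unbounded whenever $M\ge2$, even when $M$ divides $N$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $e_i$ for the coordinate vectors, and $\mathbf 1$ for an all-one vector. Inequalities between vectors are entrywise. Throughout, $L=\log\gamma$. The constants $C$, the $O(1)$ terms and the meaning of "large $\gamma$" depend only on $N$, $M$ and $\rho$, and never on the sketch.

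Section II formulates the problem and Section III describes the procedures. Section IV gives the minimax delays, and Section V gives the geometric results behind them. Section VI evaluates the formulas in an example, and Section VII concludes. The proofs are in the appendix.

### A. Related work

The closest result is the expander bound of [1], which concerns one family of matrices and has no converse. Atia [3] bounds the delay of Shiryaev's procedure for several compressive designs. In a fixed-sample setting, Arias-Castro [4] shows that the all-one measurement is nearly optimal for nonnegative signals when each measurement has its own independent noise. Our sketches are applied after the noise, so repeating a row gains nothing. Sensing that adapts to past data, as in [5], is a different problem. Block sums themselves are familiar, for example from the count-min sketch [6].

For a given observation model, second-order delays are well studied. An unknown continuous parameter costs a multiple of $\log\log\gamma$ proportional to its dimension [7], [8], whereas finitely many alternatives cost only $O(1)$ [9]. See [10] for a recent survey. Here the designer chooses the set of sketched means, and may choose it differently for each $\gamma$. We therefore need a lower bound that is uniform over all such sets. Our proof of it borrows the averaging over change-points used by Pollak and Tartakovsky [11].

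The geometric tool is Tverberg's theorem [12] in its conic form [13]. We use Sarkaria's proof [14] as simplified by Bárány and Onn [15]. Spending surplus points on extra equations is in the spirit of the constraint method [16]. The dimension of the set of Tverberg points is the subject of conjectures of Reay and Kalai (see [17]). We prove a packing estimate that does not rely on them.

## II. Formulation

As in [1], the data $x_t\in\mathbb R^N$ are independent, with

$$x_t\sim\mathcal N(0,I_N)\ \text{ for } t\le\kappa,\qquad x_t\sim\mathcal N(\mu,I_N)\ \text{ for } t>\kappa .$$

The change-point $\kappa\ge0$ is unknown. For a given $\rho>0$, the shift is an unknown element of

$$\mathcal M=\{\mu\in\mathbb R^N:\ \mu\ge0,\ \|\mu\|\ge\rho\}.$$

*Fixed projection.* We choose a deterministic $A\in\mathbb R^{M\times N}$ and observe $y_t=Ax_t$.

*Time-varying projection.* We choose a distribution on $\mathbb R^{M\times N}$, draw $A_1,A_2,\dots$ i.i.d. from it independently of the data, and observe $A_t$ and $y_t=A_tx_t$.

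Let $P_t$ be the orthogonal projection onto the row space of $A_t$, written $P$ in the fixed case. Observing $y_t$ is equivalent to observing $z_t=P_tx_t$. The log-likelihood ratio at time $t$ for a candidate shift $\nu$ is

$$\ell_t(\nu)=\nu^\top z_t-\tfrac12\|P_t\nu\|^2 .$$

A procedure is a stopping time $T\ge1$ for the filtration $(\mathcal F_t)$ generated by the observations and an independent random seed.

## III. Sketching procedure

Partition $\{1,\dots,N\}$ into blocks $B_1,\dots,B_M$, of which the first $m$ have size $r$ and the others have size $r-1$. The *block-sum sketch* has the indicators of these blocks as its rows.

Both of our procedures run finitely many CUSUM charts in parallel, as in [9]. A chart is a pair $(\nu,b)$, and

$$T=\inf\Big\{t:\ \max_{0\le k<t}\sum_{s=k+1}^t\ell_s(\nu)\ge b\ \text{ for some chart }(\nu,b)\Big\}.\tag{2}$$

### A. Fixed projection

Use the block-sum sketch, and let $V\in\mathbb R^{N\times M}$ have the normalized block indicators as columns, so that $P=VV^\top$. Write $u\in\mathbb R^M$ as $(u',u'')$, where $u'$ holds the first $m$ coordinates. Put $h=L^{-1/2}$. For each integer $0\le j\le1/h$, let $\mathcal U_j$ be a maximal $h$-separated subset of

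$$\{u\in\mathbb R^M:\ \|u\|=1,\ \|u''\|\le(j+1)h\}.$$

For each $j$ and each $u\in\mathcal U_j$, include the chart

$$\nu=\frac{\rho}{\sqrt r}\,Vu,\qquad b=b_j=\log\big(2\gamma(j+1)^2|\mathcal U_j|\big).\tag{3}$$

Call the resulting procedure $T_{\rm fix}$. Shifts with weight on the smaller blocks lose less signal, so their charts can afford higher thresholds.

### B. Time-varying projection

At each time, apply a fresh uniformly random permutation to the columns of the block-sum sketch. Let $\bar P=\mathbb E\{P_t\}$.

**Lemma 1.** Let $J=M\rho^2/(2N)$. There is a finite set $\mathcal V$ of vectors with $\nu^\top\bar P\nu=2J$ such that every $\mu\ge0$ of norm $\rho$ satisfies $\nu^\top\bar P\mu\ge2J$ for some $\nu\in\mathcal V$.

Let $T_{\rm tv}$ be the procedure (2) with the charts $(\nu,\log(\gamma|\mathcal V|))$, $\nu\in\mathcal V$. The number of charts does not depend on $\gamma$.

## IV. Performance analysis

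### A. Performance metrics

Write $\mathbb P^\infty,\mathbb E^\infty$ when there is no change, and $\mathbb P^\kappa_\mu,\mathbb E^\kappa_\mu$ otherwise. The average run length (ARL) is $\mathbb E^\infty\{T\}$. The expected detection delay (EDD) is

$$\mathrm{EDD}_\mu(T)=\sup_{\kappa}\ \mathbb E_\mu^\kappa\{T-\kappa\mid T>\kappa\},$$

where $\kappa$ ranges over the times with $\mathbb P^\infty\{T>\kappa\}>0$. Define

$$D_{\rm fix}(\gamma)=\inf_{A\in\mathbb R^{M\times N}}\ \ \inf_{T:\ \mathbb E^\infty\{T\}\ge\gamma}\ \ \sup_{\mu\in\mathcal M}\mathrm{EDD}_\mu(T).$$

Define $D_{\rm tv}(\gamma)$ in the same way, with the first infimum taken over distributions of $A_t$. Our upper bounds hold conditionally on any pre-change history. Both theorems below therefore also hold for Lorden's worst-case delay.

### B. Fixed projection

**Theorem 1** (Minimax EDD, fixed projection). Fix $1\le M<N$ and $\rho>0$, and let $r,m$ be as in (1). As $\gamma\to\infty$,

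$$D_{\rm fix}(\gamma)=\frac{2r}{\rho^2}\Big(\log\gamma+\frac{m-1}{2}\log\log\gamma\Big)+O(1).$$

The block-sum sketch with $T_{\rm fix}$ attains this delay.

For block sums, the hardest shifts affect at most one coordinate in each of the $m$ large blocks and none elsewhere. Their directions form a set of dimension $m-1$. The theorem shows that no other matrix can reduce either the loss of signal or the cost of searching this set.

### C. Time-varying projection

**Theorem 2** (Minimax EDD, time-varying projection). Under the same conditions,

$$D_{\rm tv}(\gamma)=\frac{2N}{M\rho^2}\log\gamma+O(1).$$

Reshuffled block sums with $T_{\rm tv}$ attain this delay.

After reshuffling, any two affected coordinates sometimes share a block and reinforce each other. The only hardest shifts left are the $N$ vectors $\rho e_i$, which is why the $\log\log\gamma$ term disappears.

## V. Bounding relative performance

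### A. Relative performance metric

The ratio of K-L divergences studied in [1] and its worst one-sided value are

$$\Gamma(\mu)=\frac{\|P\mu\|^2}{\|\mu\|^2},\qquad \Gamma_+(A)=\min_{\mu\ge0,\ \mu\ne0}\Gamma(\mu).$$

Since $\sum_i\Gamma(e_i)=\operatorname{tr}P\le M$, we always have $\Gamma_+(A)\le M/N$. We will see that this bound is attainable only when $M$ divides $N$.

### B. Bounding $\Gamma$

#### 1) Arbitrary matrix

**Theorem 3** (Optimal $A$). For all $1\le M<N$,

$$\max_{A\in\mathbb R^{M\times N}}\Gamma_+(A)=\frac1{\lceil N/M\rceil},$$

and the block-sum sketch is a maximizer. If $M$ divides $N$, every maximizer has the row space of a block-sum sketch.

**Remark 1.** Equivalently, the Kolmogorov $M$-width of the nonnegative part of the Euclidean unit ball is $\sqrt{1-1/\lceil N/M\rceil}$. The classical value for the $\ell_1$ ball is $\sqrt{1-M/N}$ [18]. We know of no earlier statement of the former formula.

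The converse rests on the following form of Tverberg's theorem.

**Lemma 2.** For any $A\in\mathbb R^{M\times N}$ and $G\in\mathbb R^{(m-1)\times N}$, there are nonnegative vectors $\mu^1,\dots,\mu^r$ with disjoint supports, not all zero, such that

$$A\mu^1=\dots=A\mu^r,\qquad G\mu^1=G\mu^2 .$$

The sketch cannot distinguish the longest $\mu^i$ from the average of all $r$ vectors, and that average has at most $1/r$ of its energy. This gives the bound in Theorem 3.

Theorem 1 needs more, because optimal sketches need not be block sums. For example, take $N=3$ and $M=2$. Any $A$ whose null space is spanned by $(1,-\cos\alpha,-\sin\alpha)$ with $0\le\alpha\le\pi/2$ has $\Gamma_+=1/2$. A designer might also sacrifice a little of $\Gamma_+$ in order to shrink the hard set. We rule out any gain by choosing $G$ at random in Lemma 2.

**Lemma 3.** There are $c_0,h_0>0$, depending only on $N$ and $M$, with the following property. Suppose $\Gamma_+(A)\ge1/(2r)$ and $0<h\le h_0$. Then there are an integer $j\ge0$ and nonzero vectors $\mu_1,\dots,\mu_K\ge0$ such that the directions $P\mu_k/\|P\mu_k\|$ are $h$-separated and

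$$\Gamma(\mu_k)\le\frac1r-jh^2\ \text{ for all }k,\qquad K\ge\frac{c_0\,h^{-(m-1)}}{(j+1)^{(m+3)/2}} .$$

With $h=L^{-1/2}$, a larger $j$ saves the designer a delay of order $\log(j+1)$ through $K$, but costs a delay of order $j$ through $\Gamma$.

#### 2) Gaussian matrix

For Gaussian $A$ and a prescribed $\mu$, the ratio $\Gamma(\mu)$ concentrates near $M/N$ [1, Theorem 4]. The uniform picture is different. We have $\Gamma_+(A)>0$ exactly when the origin lies outside the convex hull of the columns. By Wendel's theorem [19], this has probability $2^{1-N}\sum_{i<M}\binom{N-1}{i}$. If $N\to\infty$ and $M/N$ tends to a limit below $1/2$, then with probability tending to one some one-sided change is invisible.

#### 3) Sparse sketching matrix

**Theorem 4** (Regular 0-1 $A$). Let $A$ be the 0-1 matrix of a connected bipartite graph, with $d$ ones per column and $c=dN/M$ ones per row. Then $\Gamma_+(A)\ge M/(dN)$. Equality holds if and only if some set of columns sums to $\mathbf 1$.

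The inequality comes from the argument of [1]; we add the equality case. A set of columns summing to $\mathbf 1$ is a perfect matching in the $d$-uniform hypergraph whose edges are the columns. Fix $d\ge3$ and a sufficiently large $c$. A random $c$-regular hypergraph of this kind then has a perfect matching with probability tending to one as $M\to\infty$ through multiples of $d$ [20].

### C. Consequence

The factor $1/d$ in the expander guarantee is thus a real loss for typical regular designs. For one-sided changes in the worst case, it is best to let each sensor feed exactly one sketch. Moreover, Theorems 1 and 2 give

$$D_{\rm fix}(\gamma)-D_{\rm tv}(\gamma)=\frac{2}{\rho^2}\Big(\frac{M-m}{M}\log\gamma+\frac{r(m-1)}2\log\log\gamma\Big)+O(1).$$

This difference is bounded only when $M=1$.

## VI. Numerical examples

Table I evaluates the two delay formulas for $N=500$, the dimension used in the simulations of [1]. An extra row that leaves $r$ unchanged improves only the second term for fixed sketches. The entries are asymptotic expressions. The omitted constants may be substantial at a moderate ARL.

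**Table I.** Minimax delay multiplied by $\rho^2/2$, up to $O(1)$, for $N=500$.

| $M$ | $r$ | $m$ | Fixed | Time-varying |
|---|---|---|---|---|
| 100 | 5 | 100 | $5L+247.5\log L$ | $5L$ |
| 124 | 5 | 4 | $5L+7.5\log L$ | $(125/31)L$ |
| 125 | 4 | 125 | $4L+248\log L$ | $4L$ |
| 250 | 2 | 250 | $2L+249\log L$ | $2L$ |
| 300 | 2 | 200 | $2L+199\log L$ | $(5/3)L$ |
| 499 | 2 | 1 | $2L$ | $(500/499)L$ |

## VII. Summary and Discussions

We found optimal fixed and i.i.d. sketches for one-sided changes, together with their minimax delays up to a bounded term. Theorems 3 and 4 are exact in every dimension. Theorems 1 and 2 hold the dimensions fixed as $\gamma\to\infty$. They do not cover the regime of [1] in which the threshold is proportional to $M$. We have also not tried to reduce the number of charts, which can be very large.

Part of the analysis extends to noise with a known covariance $\Sigma$. Suppose that $\Sigma^{-1}$ has nonpositive off-diagonal entries. Disjointly supported nonnegative vectors then have nonpositive inner products in the metric $\Sigma^{-1}$. Inequality (4) below remains valid in that metric, so no fixed sketch guarantees more than $1/r$ of the divergence. The exact optimum for correlated noise is left open.

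## Appendix A. Proofs of the geometric results

**Proof of Lemma 2.** We use the colorful Carathéodory theorem [21]: if each of $N$ finite sets in $\mathbb R^{N-1}$ has the origin in its convex hull, then one can pick a point from each set so that the origin is in the convex hull of the chosen points.

Consider the linear map

$$\Phi(\mu^1,\dots,\mu^r)=\big(A(\mu^2-\mu^1),\dots,A(\mu^r-\mu^1),\ G(\mu^2-\mu^1)\big).$$

Its target has dimension $(r-1)M+m-1=N-1$. Let $E_{li}$ be the $r$-tuple with $e_l$ in position $i$ and zeros elsewhere. For each $l\le N$,

$$\sum_{i=1}^r\Phi(E_{li})=\Phi(e_l,\dots,e_l)=0 .$$

Hence there are indices $i(l)$ and weights $t_l\ge0$ summing to one with $\sum_lt_l\Phi(E_{l,i(l)})=0$. Take $\mu^i=\sum_{l:\,i(l)=i}t_le_l$. ∎

**Proof of Theorem 3.** For block sums and $\mu\ge0$,

$$\|P\mu\|^2=\sum_{a=1}^M\frac1{|B_a|}\Big(\sum_{l\in B_a}\mu_l\Big)^2\ge\frac{\|\mu\|^2}{r}.$$

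For an arbitrary $A$, apply Lemma 2 with $G=0$. Let $\mu^*$ be the longest of the $\mu^i$ and let $\bar\mu$ be their average. Then $\mu^*\ne0$ and $P\mu^*=P\bar\mu$. Since the supports are disjoint,

$$\|P\mu^*\|^2\le\|\bar\mu\|^2\le\frac1{r^2}\sum_{i=1}^r\|\mu^i\|^2\le\frac{\|\mu^*\|^2}{r}.\tag{4}$$

Now suppose $N=rM$ and $\Gamma_+(A)=1/r$. Each diagonal entry of $P$ is at least $1/r$, and $\operatorname{tr}P\le N/r$, so all diagonal entries equal $1/r$. Taking $\mu=e_i+e_l$ shows that $P_{il}\ge0$. Split $P$ into irreducible diagonal blocks. Each block is a nonzero projection, and by the Perron-Frobenius theorem its eigenvalue $1$ is simple with a positive eigenvector. So each block is $uu^\top$ for a unit vector $u$ whose entries all equal $r^{-1/2}$. ∎

**Proof of Lemma 3.** For $m=1$, take $j=0$ and $K=1$ by Theorem 3. Assume $m\ge2$ and put $h_0=\frac12(2r)^{-1/2}$. For each $j\ge0$, let $\mathcal E_j$ be a maximal $h$-separated subset of the possibly empty set

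$$\mathcal D_j=\Big\{\frac{P\mu}{\|P\mu\|}:\ \mu\ge0,\ \mu\ne0,\ \Gamma(\mu)\le\frac1r-jh^2\Big\}.$$

We must show that some $\mathcal E_j$ is large.

*Step 1: near-equality in (4).* Fix $G$ and take $\mu^1,\dots,\mu^r$ from Lemma 2. Their common projection $w$ is nonzero because $\Gamma_+(A)>0$, so every $\mu^i$ is nonzero. Rescale so that $\|w\|=1$, and put $g_i=\Gamma(\mu^i)=\|\mu^i\|^{-2}$. The $\mu^i$ are orthogonal and $w^\top\mu^i=1$. Projecting $w$ onto their span gives

$$w=\sum_ig_i\mu^i+\zeta,\qquad\|\zeta\|^2=1-\sum_ig_i .$$

In particular $\sum_ig_i\le1$. Let $\eta=1/r-\min_ig_i$, so that $0\le\eta\le1/(2r)$. Each $g_i$ lies in $[1/r-\eta,\ 1/r+(r-1)\eta]$. Therefore

$$\|\zeta\|^2\le r\eta,\qquad|g_1-g_2|\le r\eta,\qquad\|\mu^i\|\le\sqrt{2r}.$$

Let $S$ be the diagonal matrix with entries $+1$ on the support of $\mu^1$, $-1$ on the support of $\mu^2$, and $0$ elsewhere. Then

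$$Sw=g_1(\mu^1-\mu^2)+(g_1-g_2)\mu^2+S\zeta .$$

The first term is in the null space of $G$. The other two have total norm at most $r\eta\sqrt{2r}+\sqrt{r\eta}\le2r\sqrt\eta$. Also,

$$\|Sw\|\ge\frac{(Sw)^\top\mu^1}{\|\mu^1\|}=\frac1{\|\mu^1\|}\ge2h_0 .$$

With $j=\lfloor\eta/h^2\rfloor$ we have $w\in\mathcal D_j$, so some $w_0\in\mathcal E_j$ is within $h$ of $w$. Thus for every $G$ there are $j\ge0$, $w_0\in\mathcal E_j$ and a diagonal $S$ with entries in $\{0,\pm1\}$ such that

$$\|Sw_0\|\ge h_0,\qquad\|GSw_0\|\le3r\sqrt{j+1}\,h\,\|G\|.\tag{5}$$

*Step 2: random $G$.* Let $G$ have i.i.d. $\mathcal N(0,1)$ entries. Markov's inequality for its squared Frobenius norm gives $\mathbb P\{\|G\|\le2N\}\ge3/4$. For a fixed $y$ with $\|y\|\ge h_0$, the $m-1$ coordinates of $Gy$ are independent $\mathcal N(0,\|y\|^2)$, so

$$\mathbb P\{\|Gy\|\le\varepsilon\}\le(\varepsilon/h_0)^{m-1}.$$

The sets $\mathcal E_j$ do not depend on $G$. A union bound over the triples $(j,w_0,S)$ in (5) gives

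$$\frac34\le\sum_{j\ge0}3^N|\mathcal E_j|\Big(\frac{6Nr\sqrt{j+1}\,h}{h_0}\Big)^{m-1}.$$

Since $\sum_j(j+1)^{-2}<2$, for some $j$ the $j$th term is at least $\frac38(j+1)^{-2}$. This is the required bound on $K=|\mathcal E_j|$. ∎

**Proof of Theorem 4.** The matrix $A^\top A$ is nonnegative and irreducible, with row sums $cd$. Its top eigenvalue $cd$ is therefore simple, with eigenvector $\mathbf 1$. For $\mu\ge0$,

$$cd\,\|P\mu\|^2\ge\|AP\mu\|^2=\|A\mu\|^2\ge d\,\|\mu\|^2 .$$

Hence $\Gamma_+(A)\ge1/c=M/(dN)$.

Suppose equality holds for some $\mu\ne0$. The last inequality forces the columns indexed by the support of $\mu$ to have disjoint supports. The first forces $P\mu$ to be a nonzero multiple of $\mathbf 1$, so $A\mu$ has no zero entry. Those columns therefore sum to $\mathbf 1$.

Conversely, let $\mu$ be a 0-1 vector with $A\mu=\mathbf 1$. Then $\|\mu\|^2=M/d=N/c$. Since $A\mu=A(\mathbf 1/c)$, we have $\|P\mu\|^2\le N/c^2$, and so $\Gamma(\mu)\le1/c$. ∎

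## Appendix B. Proofs of the upper bounds

**Lemma 4.** The procedure (2) satisfies $\mathbb E^\infty\{T\}\ge1/\sum e^{-b}$, where the sum is over all charts. If a chart $(\nu,b)$ with $b>0$ has drift $\delta=\mathbb E^0_\mu\{\ell_1(\nu)\}>0$, then

$$\mathrm{EDD}_\mu(T)\le\frac b\delta+\frac{\mathbb E^0_\mu\{\ell_1(\nu)^2\}}{\delta^2}.$$

**Proof.** Both arguments are standard. Put

$$Y_t=\sum_{(\nu,b)}e^{-b}\sum_{0\le k<t}\exp\Big(\sum_{s=k+1}^t\ell_s(\nu)\Big).$$

Under $\mathbb P^\infty$, the process $Y_t-t\sum e^{-b}$ is a zero-mean martingale, and $Y_T\ge1$ when $T<\infty$. Optional stopping at $T\wedge t$ gives $\mathbb P^\infty\{T\le t\}\le\mathbb E^\infty\{T\}\sum e^{-b}$. If the ARL is finite, letting $t\to\infty$ proves the first claim.

Whatever happens up to time $\kappa$, the delay is at most the time that the random walk $\sum_{s>\kappa}\ell_s(\nu)$ needs to exceed $b$. Lorden's inequality [22] bounds the mean overshoot by $\mathbb E^0_\mu\{\ell_1(\nu)^2\}/\delta$. Wald's identity gives the second claim. ∎

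**Proof of the upper bound in Theorem 1.** By (3) and Lemma 4, $T_{\rm fix}$ has ARL at least $\gamma$.

We first bound the thresholds. Every point of $\mathcal U_j$ is within $2(j+1)h$ of the unit sphere of $\mathbb R^m\times\{0\}$. That sphere has an $h$-net of at most $Ch^{-(m-1)}$ points. A ball of radius $3(j+1)h$ contains at most $C(j+1)^M$ points of an $h$-separated set. Hence $|\mathcal U_j|\le Ch^{-(m-1)}(j+1)^M$, and

$$b_j\le L_m+C\log(j+2),\qquad\text{where } L_m=L+\tfrac{m-1}2\log L .$$

Next we bound the drift. Fix $\mu\in\mathcal M$ and put $\theta=V^\top\mu$, $s=\|\theta''\|/\|\theta\|$ and $j=\lfloor s/h\rfloor$. Nonnegativity gives

$$\rho^2\le\sum_a|B_a|\theta_a^2=(r-s^2)\|\theta\|^2,\qquad\text{so}\qquad\|\theta\|\ge\frac\rho{\sqrt r}\Big(1+\frac{s^2}{2r}\Big).$$

Choose $u\in\mathcal U_j$ within $h$ of $\theta/\|\theta\|$, so that $u^\top\theta\ge(1-h^2/2)\|\theta\|$. Put $J=\rho^2/(2r)$. The increments of the corresponding chart have variance $2J$. For $L\ge2$ their drift satisfies

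$$\delta=\frac{\rho}{\sqrt r}u^\top\theta-J\ge J\Big(1-\frac1L+\frac{j^2}{2rL}\Big)\ge\frac J2 .$$

For large $\gamma$ we have $1\le L_m/L\le2$, and therefore

$$b_j-\frac{L_m\delta}{J}\le C\log(j+2)+2-\frac{j^2}{2r}.$$

The right side is bounded above uniformly in $j$. Thus $b_j/\delta\le L_m/J+C$. Lemma 4 now gives $\mathrm{EDD}_\mu(T_{\rm fix})\le L_m/J+C$ for all $\mu\in\mathcal M$. ∎

**Proof of Lemma 1.** The matrix $\bar P$ is invariant under permutations of the coordinates, has trace $M$, and fixes $\mathbf 1$. Its diagonal entries are therefore $M/N$, and its other entries are $\beta=(1-M/N)/(N-1)>0$.

The set $\{\mu\ge0:\|\mu\|=\rho\}$ is compact. It suffices to find, for each of its points $\mu^0$, one $\nu$ that works on a relative neighborhood of $\mu^0$.

If $\mu^0$ has at least two nonzero entries, then $(\mu^0)^\top\bar P\mu^0>2J$. Let $\nu$ be the positive multiple of $\mu^0$ with $\nu^\top\bar P\nu=2J$. Then $\nu^\top\bar P\mu^0>2J$, and the inequality persists nearby.

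If $\mu^0=\rho e_i$, take $\nu=\mu^0$. For $\mu$ in the set with $s=\sum_{l\ne i}\mu_l<\rho\beta$, we have $\mu_i\ge\sqrt{\rho^2-s^2}\ge\rho-s^2/\rho$. Hence

$$\nu^\top\bar P\mu=\rho\Big(\frac MN\mu_i+\beta s\Big)\ge2J-s^2+\rho\beta s\ge2J .\qquad∎$$

**Proof of the upper bound in Theorem 2.** Lemma 4 gives ARL at least $\gamma$. Let $J=M\rho^2/(2N)$. For $\mu\in\mathcal M$, apply Lemma 1 to $\rho\mu/\|\mu\|$. It supplies a chart with drift

$$\delta=\nu^\top\bar P\mu-J\ge J\|\mu\|/\rho\ge J .$$

The second moment of its increment is at most $C(1+\|\mu\|^2)$. Lemma 4 yields $\mathrm{EDD}_\mu(T_{\rm tv})\le L/J+C$. ∎

## Appendix C. Proofs of the lower bounds

Replacing $T$ by $T\wedge t$ does not increase any EDD. For large $t$, it turns an ARL of at least $\gamma$ into an ARL of at least $\gamma/2$. We therefore assume throughout that $T$ is bounded and that $\tau=\mathbb E^\infty\{T\}\ge\gamma/2$.

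Given shifts $\mu_1,\dots,\mu_K$, let $D=\max_k\mathrm{EDD}_{\mu_k}(T)$. Define a measure on triples of an index, a change-point and a sample path by

$$\mathbb Q(k,\kappa,d\omega)=\frac1{K\tau}\,\mathbb I\{T>\kappa\}\,\mathbb P^\kappa_{\mu_k}(d\omega).$$

This is a probability measure, because $\mathbb P_\mu^\kappa\{T>\kappa\}=\mathbb P^\infty\{T>\kappa\}$. Under $\mathbb Q$, conditionally on $k$, $\kappa$ and $\mathcal F_\kappa$, the later observations are i.i.d. with shift $\mu_k$. The delay $n=T-\kappa$ satisfies $\mathbb E_{\mathbb Q}\{n\mid k\}\le D$.

**Lemma 5.** Let the $P_t$ be i.i.d. projections of any rank. Suppose that for every $k$,

$$\tfrac12\mathbb E\|P_1\mu_k\|^2\le J,\qquad\mathbb E\{e^{-\|P_1\mu_k\|^2/8}\}\le q<1 .$$

Let $W_1,\dots,W_K$ be $\mathcal F_T$-measurable and bounded below by a positive constant, with $\sum_kW_k\le1$. Then

$$JD\ge\log(K\tau)+\mathbb E_{\mathbb Q}\{\log W_k\}-2\log\frac{1+q}{1-q}.$$

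**Proof.** Put $\Lambda^k_{s,t}=\exp\sum_{i=s+1}^t\ell_i(\mu_k)$ and $R^k_t=\sum_{0\le s<t}\Lambda^k_{s,t}$. Changing measure and summing over $\kappa$ gives

$$\mathbb E_{\mathbb Q}\Big\{\frac{K\tau W_k}{R_T^k}\Big\}=\sum_k\mathbb E^\infty\Big\{\frac{W_k}{R^k_T}\sum_{\kappa<T}\Lambda^k_{\kappa,T}\Big\}\le1 .$$

By Jensen's inequality,

$$\mathbb E_{\mathbb Q}\{\log R_T^k\}\ge\log(K\tau)+\mathbb E_{\mathbb Q}\{\log W_k\}.\tag{6}$$

To bound the left side, condition on $k$ and drop it from the notation. Factor

$$R_T=\Lambda_{\kappa,T}\,U,\qquad U=R_\kappa+\sum_{s=\kappa}^{T-1}\Lambda_{\kappa,s}^{-1}.$$

Wald's identity gives $\mathbb E_{\mathbb Q}\{\log\Lambda_{\kappa,T}\}\le JD$. A Gaussian integral gives

$$\mathbb E^\infty\{e^{\ell_1/2}\}=\mathbb E^0_\mu\{e^{-\ell_1/2}\}=\mathbb E\{e^{-\|P_1\mu\|^2/8}\}\le q .$$

Consequently $\mathbb E_{\mathbb Q}\sum_{s\ge\kappa}\Lambda_{\kappa,s}^{-1/2}\le1/(1-q)$.

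Next, $\mathbb E_{\mathbb Q}\sqrt{R_\kappa}=X/\tau$, where $X=\mathbb E^\infty\sum_{0\le t<T}\sqrt{R_t}$ is finite because $T$ is bounded. From $R_0=0$ and $R_{t+1}=(1+R_t)e^{\ell_{t+1}}$ we get

$$X\le\mathbb E^\infty\sum_{0\le t<T}\sqrt{R_{t+1}}\le q(\tau+X).$$

So $X/\tau\le q/(1-q)$. Subadditivity of the square root now gives $\mathbb E_{\mathbb Q}\sqrt U\le(1+q)/(1-q)$. By Jensen's inequality, $\mathbb E_{\mathbb Q}\{\log U\}\le2\log\frac{1+q}{1-q}$. Substituting into (6) completes the proof. ∎

**Lemma 6.** Consider a fixed sketch and put $\theta_k=P\mu_k$. Suppose that

$$\frac{\rho^2}{2r}\le\|\theta_k\|^2\le\frac{\rho^2}r\ \text{ for all }k,\qquad\|\theta_k-\theta_l\|\ge\frac{\rho}{\sqrt{2rL}}\ \text{ for }k\ne l .$$

Then for large $\gamma$,

$$\tfrac12\max_k\|\theta_k\|^2\cdot D\ge L+\log K-C .$$

**Proof.** A volume comparison gives $\log K\le C\log L$. We may assume $D\le8rL/\rho^2$, since otherwise the left side exceeds $2L$.

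Put $n_0=\lceil L/\rho^2\rceil$. The points $\sqrt{n_0}\,\theta_k$ are $(2r)^{-1/2}$-separated. Counting them in spherical shells shows that, for some constant $C_1\ge1$,

$$\sum_ke^{-n_0\|y-\theta_k\|^2}\le C_1\quad\text{for all }y\in\mathbb R^N .$$

Let $\hat\theta$ be the average of $z_{T-n_0+1},\dots,z_T$, or zero if $T<n_0$. Apply Lemma 5 with $q=e^{-\rho^2/(16r)}$ and

$$W_k=\frac1{2K}+\frac1{2C_1}e^{-n_0\|\hat\theta-\theta_k\|^2}.$$

It remains to show that $\mathbb E_{\mathbb Q}\{-\log W_k\}\le C$.

*Long delays.* Let $\xi_s=\sum_{t=\kappa+1}^{\kappa+s}(z_t-\theta_k)$. On $\{n>n_0\}$ we have $\hat\theta-\theta_k=(\xi_n-\xi_{n-n_0})/n_0$, so

$$-\log W_k\le\log(2C_1)+\frac4{n_0}\max_{s\le n}\|\xi_s\|^2 .$$

Doob's inequality and optional stopping give $\mathbb E_{\mathbb Q}\max_{s\le n}\|\xi_s\|^2\le4MD$. Since $D/n_0\le8r$, this event contributes at most $C$.

*Short delays.* On $\{n\le n_0\}$ we use $-\log W_k\le\log(2K)$. We have

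$$\mathbb Q\{n\le n_0\mid k\}=\frac1\tau\sum_\kappa\mathbb E^\infty\big\{\Lambda^k_{\kappa,\kappa+n_0}\,\mathbb I\{\kappa<T\le\kappa+n_0\}\big\}.$$

Apply the Cauchy-Schwarz inequality jointly to the sum and the expectation, using

$$\sum_\kappa\mathbb E^\infty\big\{(\Lambda^k_{\kappa,\kappa+n_0})^2\,\mathbb I\{T>\kappa\}\big\}=\tau e^{n_0\|\theta_k\|^2},\qquad\sum_\kappa\mathbb P^\infty\{\kappa<T\le\kappa+n_0\}\le n_0 .$$

Because $r\ge2$, we have $n_0\|\theta_k\|^2\le L/2+\rho^2$. Thus

$$\mathbb Q\{n\le n_0\mid k\}\le\big(n_0e^{n_0\|\theta_k\|^2}/\tau\big)^{1/2}\le C\sqrt L\,\gamma^{-1/4}.$$

This event therefore contributes $o(1)$. ∎

**Proof of the lower bound in Theorem 1.** Fix any $A$ and $T$, and let $D^*=\sup_{\mu\in\mathcal M}\mathrm{EDD}_\mu(T)$. There are three cases.

If $\Gamma_+(A)=0$, some $\mu\in\mathcal M$ leaves the law of the sketches unchanged. Taking $\kappa=0$ gives $D^*\ge\gamma/2$.

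If $0<\Gamma_+(A)<1/(2r)$, scale a minimizer $\mu$ so that $\|P\mu\|^2=\rho^2/(2r)$. Then $\mu\in\mathcal M$, and Lemma 6 with $K=1$ gives $D^*\ge4r\rho^{-2}(L-C)$. In both of these cases, $D^*$ exceeds the claimed bound for large $\gamma$.

If $\Gamma_+(A)\ge1/(2r)$, apply Lemma 3 with $h=L^{-1/2}$ and scale each $\mu_k$ to norm $\rho$. Then

$$\frac{\rho^2}{2r}\le\|P\mu_k\|^2\le\frac{\rho^2}r\Big(1-\frac{rj}L\Big).$$

For unit vectors $u,v$ and $s,t>0$, we have $\|su-tv\|^2=(s-t)^2+st\|u-v\|^2$. The $h$-separation of the directions therefore gives the separation required in Lemma 6. That lemma yields

$$\frac{\rho^2}{2r}\Big(1-\frac{rj}L\Big)D^*\ge L+\log K-C .$$

For large $\gamma$ the right side is at least $L/2$. Using $(1-x)^{-1}\ge1+x$ and the bound on $K$ from Lemma 3, we obtain

$$\frac{\rho^2}{2r}D^*\ge L+\frac{m-1}2\log L+\Big[\frac{rj}2-\frac{m+3}2\log(j+1)\Big]-C .$$

The bracket is bounded below uniformly in $j\ge0$. No constant depends on $A$ or $T$, so the bound holds for $D_{\rm fix}(\gamma)$. ∎

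**Proof of the lower bound in Theorem 2.** For any distribution of the sketch, $\operatorname{tr}\mathbb E\{P_1\}\le M$. So some coordinate $i$ has $a=\mathbb E\|P_1e_i\|^2\le M/N$. Choose $p\in[0,1)$ with $(1-p)a+p=M/N$.

Modify the experiment so that at each time, independently with probability $p$, the whole vector $x_t$ is revealed. The original procedure can still be run, by using the random seed to draw a sketch at those times. It therefore suffices to prove the bound in the modified experiment, whose projections we call $P_t'$.

For $\mu=\rho e_i$, the variable $\|P_1'\mu\|^2$ lies in $[0,\rho^2]$ and has mean $M\rho^2/N$. By convexity,

$$\mathbb E\{e^{-\|P_1'\mu\|^2/8}\}\le1-\frac MN\big(1-e^{-\rho^2/8}\big)<1 .$$

Lemma 5 with $K=1$ and $W_1=1$ now gives

$$\frac{M\rho^2}{2N}\,\mathrm{EDD}_\mu(T)\ge L-C .\qquad∎$$
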